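\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,mathtools,enumerate,booktabs,cite,hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Po}{\mathbb{P}_0}
\newcommand{\Pn}{\hat{\mathbb{P}}_n}
\newcommand{\Pb}{\bar{\mathbb{P}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Amb}{\mathcal{C}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\x}{\bm{x}}
\newcommand{\xb}{\bar{\bm{x}}}
\newcommand{\xs}{\bm{x}^*}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\defeq}{\coloneqq}
\newcommand{\stp}{\hfill $\square$}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\begin{document}
\title{Distributional Robustness Bounds Generalization Errors\\ Without Covering the True Distribution}
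\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The robustness measure of a distributionally robust model is known to bound generalization errors when the ambiguity set contains the true distribution. This coverage condition cannot be checked on the data, and for Wasserstein balls it forces a radius that deteriorates with the dimension. Existing remedies pay for the complexity of the hypothesis class instead. For bounded costs, this paper needs neither coverage nor complexity. First, we define a robustness measure in solution, which depends only on the observed sample. Second, we prove that the known bounds hold with probability $1-\eta$ for every ambiguity set containing a $\chi^2$-ball of radius of order $[\log(1/\eta)+\log\log n]/n$, up to an observable correction that is exactly zero when the solution is robust enough. Third, we show that the correction is necessary and that the radius is optimal in order, including the iterated logarithm. The proof rests on a short uniqueness argument in a Poisson process.
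\end{abstract}

\section{Introduction}
\subsection{Background}
Statistical learning seeks a decision $\x\in\X$ with small true cost $\E_{\Po}h(\x,\xi)$. The distribution $\Po$ is seen only through an i.i.d.\ sample $S=(\xi_1,\ldots,\xi_n)$ with empirical distribution $\Pn$. One therefore builds a nominal distribution $\Pb$, most often $\Pn$ itself, and computes a \textbf{nominal solution} $\xb\in\operatorname{argmin}_{\x}\E_{\Pb}h(\x,\xi)$. Distributionally robust optimization (DRO) guards against the error in $\Pb$ with an ambiguity set $\Amb$. In the formulation of Wang and Wang \cite{WW}, one solves
\begin{equation}\label{eq:dro}
\begin{array}{cl}
\displaystyle\min_{\x\in\X,\;L} & L\\
\text{s.t.} & |\E_{\P}h(\x,\xi)-\E_{\Pb}h(\xb,\xi)|\le L,\quad\forall\P\in\Amb.
\end{array}
\end{equation}
An optimal pair $(\xs,L^*)$ consists of a \textbf{robust solution} and its \textbf{absolute robustness measure}.

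\subsection{Problem Statement}
Let $h(\cdot,\xi)$ be $L(\xi)$-Lipschitz and let $\P^*\in\Amb$ be a worst-case distribution. The main theorem of \cite[Thm.~6]{WW} states that, \emph{if $\Po\in\Amb$}, then
\begin{align}
|\E_{\Po}h(\xb,\xi)-\E_{\Pb}h(\xb,\xi)|&\le\|\xb-\xs\|\,\E_{\Po}L(\xi)+L^*,\label{eq:old1}\\
|\E_{\Po}h(\xs,\xi)-\E_{\P^*}h(\xs,\xi)|&\le 2L^*.\label{eq:old2}
\end{align}
We call $\Po\in\Amb$ the \textbf{coverage condition}. If $\Po$ has a density on $\mathbb R^m$, $m\ge3$, a Wasserstein ball around $\Pn$ needs a radius of order at least $n^{-1/m}$ to meet it, and a ball of reweightings of the sample never does. Our question is whether \eqref{eq:old1} and \eqref{eq:old2} can be certified from the sample alone, with a ball about as small as the one needed for a single fixed decision.

\subsection{Literature Review}
Three lines of work bear on this question.

The first concerns the radius in DRO. The coverage argument was developed for Wasserstein balls in \cite{EK}. It can be made dimension-free for kernel balls, when the cost is controlled in a kernel norm \cite{ZL}. Coverage can also be avoided, both for divergence balls \cite{Lam,DN} and for Wasserstein balls \cite{Gao,AIM,LM}. These results control the whole hypothesis class at once. Their finite-sample radii therefore grow with a covering number, an entropy integral, or a localized Rademacher complexity.

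The second is algorithmic stability \cite{BE}, which needs no complexity measure. Following \cite{FV,BKZ}, Nguyen-Cung and Nguyen \cite{NN} proved that a $\gamma$-uniformly stable algorithm has a gap of order $\gamma\log(1/\eta)+\sqrt{\log(1/\eta)/n}$, and this is sharp \cite{Dew,NN2}. Here $\gamma$ must be valid for all possible data sets. Relaxed notions \cite{KN,DHS} also involve data sets that were not observed. See \cite{EW} for recent work that combines stability with certified sensitivity bounds.

The third is wait-and-judge scenario optimization \cite{CG} and stable sample compression \cite{HK}. There the bound is evaluated after the data are seen. However, the solution must be \emph{exactly} unchanged when points outside a small set are deleted, which is rarely true of minimizers of smooth costs.

\subsection{Research Gaps and Motivations}
To our knowledge, no existing result yields \eqref{eq:old1} and \eqref{eq:old2} for a general learning problem without coverage, a complexity bound, or a condition on unobserved data sets. The price in the radius for removing all three is also unknown. These two gaps motivate the paper.

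\subsection{Contributions}
\begin{enumerate}[1)]
\item We define an observable robustness measure in solution, $R_\epsilon(\x)$; see Subsection~\ref{sec:concept}.
\item For costs in $[0,1]$ and a $\chi^2$-radius $\epsilon$ of order $[\log(1/\eta)+\log\log n]/n$, we prove \eqref{eq:old1} and \eqref{eq:old2} with an explicit correction, for every $\Po$ and every hypothesis class. The correction vanishes when $R_\epsilon(\xs)$ passes a test on the sample. We also obtain a version of \eqref{eq:old1} in which the distance $\|\xb-\xs\|$ is multiplied by $\sqrt\epsilon$; see Theorem~\ref{thm:main}.
\item We prove matching lower bounds for the correction and the radius; see Theorem~\ref{thm:lower}.
\item We verify the test for strongly convex problems in Hilbert space, and bound $R_\epsilon$ for nonconvex and discrete problems; see Subsection~\ref{sec:examples}.
\end{enumerate}

\subsection{Notations, Preliminaries, and Organization}
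Table~\ref{tab:notation} collects the notation, and Appendix~\ref{app:prelim} states the known results that we use. Section~\ref{sec:main} contains the results and Section~\ref{sec:conclusion} discusses their limits. The proofs occupy the remaining appendices.

\begin{table}[!htbp]
\centering
\caption{Notations}\label{tab:notation}
\begin{tabular}{ll}
\toprule
\textbf{Notation} & \textbf{Description}\\
\midrule
$S_{-I}$ & the multiset $\{\xi_i:i\notin I\}$, for $I\subseteq[n]\defeq\{1,\ldots,n\}$\\
$\gap(\x)$ & $|\E_{\Po}h(\x,\xi)-\E_{\Pn}h(\x,\xi)|$\\
$\hat\sigma(\x)$ & standard deviation of $h(\x,\xi)$ under $\Pn$\\
$\hat L$ & $\E_{\Pn}L(\xi)$\\
$B_\epsilon(\Q)$ & the $\chi^2$-ball $\{\P\ll\Q:\E_{\Q}(\mathrm d\P/\mathrm d\Q-1)^2\le\epsilon\}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Main Results}\label{sec:main}
Subsection~\ref{sec:concept} sets up the concepts, and Subsection~\ref{sec:gen} gives the upper and lower bounds. Comparisons and examples follow in Subsections~\ref{sec:compare} and~\ref{sec:examples}.

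\subsection{Concept System of Robustness in Solution}\label{sec:concept}
The following assumption is in force throughout.

\begin{assumption}
$\Xi$ is a measurable space, $\X$ is a subset of a normed space of any dimension, and $h:\X\times\Xi\to[0,1]$ is measurable in $\xi$. There is a measurable $L:\Xi\to(0,\infty)$ with $|h(\x,\xi)-h(\x',\xi)|\le L(\xi)\|\x-\x'\|$ for all $\x,\x',\xi$. \stp
\end{assumption}

No moment of $L(\xi)$ and no regularity in $\xi$ are required.

\begin{definition}[Learning Rule]
A rule $\A$ assigns a decision to every multiset $F$ of at most $n$ points of $\Xi$, in such a way that $(F,\xi)\mapsto h(\A(F),\xi)$ is measurable. It is fixed before the sample is drawn. We write $\x_I\defeq\A(S_{-I})$. \stp
\end{definition}

The nominal model, a regularized model and a DRO model each define a rule. Deleting the points indexed by $I$ moves $\Pn$ by at most $|I|/n$ in total variation, and we record how far the solution moves in response.

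\begin{definition}[Robustness Measure in Solution]\label{def:R}
For $\epsilon>0$ and $\x\in\X$, let $R_\epsilon(\x)$ be the optimal value of
\begin{equation}\label{eq:R}
\begin{array}{cl}
\displaystyle\min_{R,\;K\subseteq[n]} & R\\
\text{s.t.} & \min\{1,\hat L\|\x_I-\x\|\}\le R\left(1+\dfrac{|I|}{n\epsilon}\right),\quad\forall I:\ \emptyset\ne I\subseteq[n]\setminus K,\\[1ex]
& R\ge\epsilon,\quad R\ge|K|/n.
\end{array}
\end{equation}
The points indexed by $K$ are called protected. \stp
\end{definition}

This is a sample version of robustness in solution \cite[Def.~8]{WW}, which is defined there at $\Po$ and is not used to bound generalization errors. Its ingredients have precedents. Deletion-only sensitivity is used in differential privacy \cite{RS}, a tolerance that grows with the perturbation is used in globalized robust optimization \cite{BBN}, and $K$ plays the part of a compression set \cite{CG,HK}.

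\begin{fact}\label{fact:R}
Let $k>0$. If $\|\x_I-\x\|\le\beta|I|/n$ for all nonempty $I\subseteq[n]\setminus K$ with $|I|<k$, then
\[
R_\epsilon(\x)\le\max\{\epsilon,\ \beta\hat L\epsilon,\ n\epsilon/k,\ |K|/n\}.
\]
\end{fact}
\begin{IEEEproof}
Let $R$ be the right side. Then $R|I|/(n\epsilon)$ is at least $\hat L\beta|I|/n$, and it is at least $1$ when $|I|\ge k$. So $(R,K)$ is feasible.
\end{IEEEproof}

We shall compare $R_\epsilon$ with the slack that the ambiguity set leaves on both sides of the empirical cost:
\[
W(\x)\defeq\min\Big\{\sup_{\P\in\Amb}\E_{\P}h(\x,\xi)-\E_{\Pn}h(\x,\xi),\ \ \E_{\Pn}h(\x,\xi)-\inf_{\P\in\Amb}\E_{\P}h(\x,\xi)\Big\}.
\]

\subsection{Distributional Robustness and Generalization Error}\label{sec:gen}
\subsubsection{A Deviation Inequality for Data-Dependent Functions}
For a fixed positive function $w$, Markov's inequality gives $\E_{\Pn}\log w-\log\E_{\Po}w\le\log(1/\eta)/n$ with probability $1-\eta$. Our main tool allows $w$ to be chosen after seeing the data, provided that it can be approximately recovered from subsamples.

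\begin{proposition}\label{prop:key}
Let $\eta\in(0,1)$. For each multiset $F$ of fewer than $n$ points, fix $w_F:\Xi\to(0,\infty)$, jointly measurable in $(F,\xi)$. There is an event of probability at least $1-\eta$ on which the following holds. Let $w:\Xi\to(0,\infty)$ be any $\Po$-integrable function, and set
\[
d_{I,i}\defeq\sup_{\xi\in\Xi}\log\frac{w_{S_{-I}}(\xi)}{w(\xi)}+\log\frac{w(\xi_i)}{w_{S_{-I}}(\xi_i)},\qquad i\in I\subseteq[n].
\]
Let $a_i,c_i\ge0$ be any numbers with $\theta\defeq\sum_ic_i<1$ such that each nonempty $I$ satisfies
\begin{equation}\label{eq:cond}
d_{I,i}\le a_i\ \text{ for some }i\in I,\qquad\text{or}\qquad d_{I,i}\le a_i+c_i|I|\ \text{ for all }i\in I.
\end{equation}
Then
\[
\E_{\Pn}\log w-\log\E_{\Po}w\le\frac1n\left[\sum_{i=1}^na_i+\log\frac1{(1-\theta)\eta}\right].
\]
\end{proposition}
\begin{IEEEproof}
Appendix~\ref{app:key} derives this from a uniqueness property of $n$-point subsets of a Poisson process.
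\end{IEEEproof}

\begin{remark}
The idea of reading an exponential moment as an expected number of self-consistent configurations is due to \cite{NN}. They count the fixed points of a random map of the discrete cube by a second-moment estimate, under sensitivity bounds at every vertex. We count different objects, of which there is at most one for \emph{any} family $(w_F)$. For this reason, \eqref{eq:cond} is needed only at the observed sample. \stp
\end{remark}

\subsubsection{Generalization Error Without Coverage}
We can now state the main result.

\begin{theorem}[Generalization Error Without Coverage]\label{thm:main}
Let $n\ge2$ and $\eta\in(0,1)$. Fix a rule and a deterministic radius
\[
\epsilon\ge\epsilon_{n,\eta}\defeq\frac4n\log\frac{8(\log_2n)^2}{\eta}.
\]
For every $\Po$, there is an event of probability at least $1-\eta$ on which all of the following hold.
\begin{enumerate}[1)]
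\item Every $\x\in\X$ satisfies
\begin{equation}\label{eq:gap}
\gap(\x)\le\max\big\{\sqrt\epsilon\,\hat\sigma(\x),\ 36R_\epsilon(\x)\big\}.
\end{equation}
\item Let $\Pb$ and $\Amb\supseteq B_\epsilon(\Pn)$ be arbitrary, possibly data-dependent. Let $(\xs,L^*)$ solve \eqref{eq:dro}, let $\P^*\in\Amb$, and put
\[
r^*\defeq\max\{0,\ 36R_\epsilon(\xs)-W(\xs)\}.
\]
Then
\begin{align}
|\E_{\Po}h(\xb,\xi)-\E_{\Pb}h(\xb,\xi)|&\le\|\xb-\xs\|\,\E_{\Po}L(\xi)+L^*+r^*,\label{eq:new1}\\
|\E_{\Po}h(\xs,\xi)-\E_{\P^*}h(\xs,\xi)|&\le2L^*+r^*.\label{eq:new2}
\end{align}
In particular, \eqref{eq:old1} and \eqref{eq:old2} hold unchanged whenever
\begin{equation}\label{eq:test}
36R_\epsilon(\xs)\le\sqrt\epsilon\,\hat\sigma(\xs).
\end{equation}
\item In the setting of 2),
\begin{equation}\label{eq:new3}
\gap(\xb)\le\max\Big\{\|\xb-\xs\|\sqrt{\epsilon\,\E_{\Pn}L^2(\xi)}+L^*,\ \ 36R_\epsilon(\xb)\Big\}.
\end{equation}
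\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Appendix~\ref{app:main} applies Proposition~\ref{prop:key} to pessimistic predictions of the cost made from subsamples.
\end{IEEEproof}

Thus the test \eqref{eq:test} takes the place of the coverage condition. The test, the correction $r^*$, and the right sides of \eqref{eq:gap}, \eqref{eq:new2} and \eqref{eq:new3} do not involve $\Po$.

\begin{remark}[Admissible Ambiguity Sets]
By the Jensen and Cauchy--Schwarz inequalities, $B_\epsilon(\Pn)$ lies in the Kullback--Leibler ball $\{\P:\operatorname{KL}(\P\|\Pn)\le\epsilon\}$ and in the total variation ball of radius $\sqrt\epsilon/2$. For Euclidean data with sample covariance $\hat{\bm\Sigma}_n$, it also lies in the order-$1$ Wasserstein ball of radius $(\epsilon\operatorname{Tr}\hat{\bm\Sigma}_n)^{1/2}$, because $1$-Lipschitz functions have empirical variance at most $\operatorname{Tr}\hat{\bm\Sigma}_n$. At fixed confidence, the Wasserstein rate $n^{-1/m}$ thus becomes $\sqrt{\log\log n/n}$. \stp
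\end{remark}

The iterated logarithm pays for reading the degree of robustness off the data. It disappears when a tolerance is announced beforehand.

\begin{corollary}[Prescribed Tolerance]\label{cor:fixed}
Fix a rule, $\gamma>0$ and $\eta\in(0,1)$. With probability at least $1-\eta$, every $\x$ such that $\sup_\xi|h(\x_I,\xi)-h(\x,\xi)|\le\gamma|I|$ for all nonempty $I\subseteq[n]$ satisfies
\[
\gap(\x)\le4\gamma\log(4/\eta)+\sqrt{\log(4/\eta)/(2n)}.
\]
\end{corollary}
\begin{IEEEproof}
This is Proposition~\ref{prop:key} with exponential weights; the details are in Appendix~\ref{app:fixed}.
\end{IEEEproof}

\subsubsection{Optimality of the Correction and the Radius}
Both new features of Theorem~\ref{thm:main} are needed already for finite problems.

\begin{theorem}[Lower Bounds]\label{thm:lower}
Let $0<\eta\le10^{-4}$ and $t\defeq\log(1/\eta)$. In both statements, $\X$ and $\Xi$ are finite and $L(\xi)\equiv1$.
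\begin{enumerate}[1)]
\item For every integer $k$ with $t\le k\le\sqrt{nt}/33$, there is a problem with the following property. Take $\Pb=\Pn$, $\Amb=B_\epsilon(\Pn)$, and empirical risk minimization as the rule. With probability at least $2\eta$, for every $\epsilon>0$,
\[
R_\epsilon(\xb)\le\frac{n\epsilon}k,\qquad\gap(\xb)\ge\frac t{54k},\qquad
\E_{\Po}h(\xs,\xi)-\E_{\P^*}h(\xs,\xi)\ge2L^*+\frac t{54k}-\frac32\sqrt\epsilon.
\]
\item There is an absolute constant $n_0$ such that, for $n\ge n_0$ and $t\le\sqrt n$, some problem and rule have the following property. If $C\ge1$ and $\epsilon>0$ are such that, with probability at least $1-\eta$, $\gap(\x)\le C\max\{\sqrt\epsilon,R_\epsilon(\x)\}$ for all $\x$, then
\[
\epsilon\ge\frac1{54C^2n}\log\frac{\log_2n}{8\eta}.
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Appendix~\ref{app:lower} builds disjoint failure events, one for each scale of robustness.
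\end{IEEEproof}

When $\eta\le1/\log_2n$, the quantity $n\epsilon_{n,\eta}$ has order $t$. Part 1) then shows that the term $R_\epsilon$ in \eqref{eq:gap} and \eqref{eq:new3} is attained, up to a constant, at every scale between $\sqrt\epsilon$ and $1$. It also shows that \eqref{eq:new2} is false without $r^*$. Part 2) shows that no change of constants in \eqref{eq:gap} permits a radius of smaller order than $\epsilon_{n,\eta}$.

\subsection{Comparisons With Existing Literature}\label{sec:compare}
\subsubsection{Comparisons With Existing DRO Literature}
The closest result is that of Duchi and Namkoong \cite{DN}, who use the same $\chi^2$-ball. Their covering-number bound takes a radius of order $\log(N/\eta)/n$, where $N$ is the size of a cover of the class. A bound of this type is a special case of \eqref{eq:gap}. Indeed, suppose that $L(\xi)\equiv L$, and apply the theorem with $\eta/N$ to the $N$ constant rules of an $(\epsilon/L)$-net of $\X$. Every $\x$ then has $R_\epsilon(\x)=\epsilon$ for one of these rules.

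A data-driven rule removes $\log N$ from the radius. In the first two examples below, the conditioning of the problem multiplies $\epsilon$ rather than $\sqrt\epsilon$, and no dimension appears. They include classes for which uniform convergence fails \cite{SSSS}, and which are therefore outside the scope of the uniform methods of \cite{DN,Gao,AIM,LM}.

\subsubsection{Comparisons With Stability and Compression Literature}
A symmetric, $\gamma$-uniformly stable algorithm meets the hypothesis of Corollary~\ref{cor:fixed}, once subsamples are padded with a fixed point. For such algorithms the corollary recovers the rate of \cite{NN}, with $4$ in place of the constant $33e$. Conversely, the corollary follows up to constants from \cite{NN} by Lipschitz extension, as in \cite{RS}, so we do not claim its rate as new. Theorem~\ref{thm:main} goes further in three ways.
\begin{enumerate}[1)]
\item No tolerance is fixed in advance, and the sampling term is the empirical standard deviation. This is what allows the DRO ball to absorb it.
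\item The sensitivity is weighted by the sample mean of $L(\xi)$, whose supremum may be infinite.
\item Some points may have unlimited influence. For instance, a symmetric stable compression scheme has $R_\epsilon\le\max\{\epsilon,|K|/n\}$. Its compression size thus enters \eqref{eq:gap} as $|K|/n$, whereas the agnostic bounds of \cite{HK}, which also cover order-dependent schemes, contain $\sqrt{|K|/n}$.
\end{enumerate}

\subsection{Concrete Examples}\label{sec:examples}
In the examples $\epsilon<1$, and the rules select minimizers measurably.

\begin{example}[Strongly Convex Problems]\label{ex:convex}
Let $\X$ be a closed convex subset of a separable Hilbert space, and let $h(\cdot,\xi)$ be $\mu$-strongly convex with $L(\xi)\equiv L$. Take $\Pb=\Pn$ and $\Amb=B_\epsilon(\Pn)$. Let the rule minimize the worst-case cost over the $\chi^2$-ball of radius $\epsilon$ around the subsample. Write $\sigma\defeq\hat\sigma(\xs)$. Appendix~\ref{app:convex} shows that
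\begin{equation}\label{eq:convex}
R_\epsilon(\xs)\le\epsilon\max\{12L^2/\mu,\ 2/\sigma^2\}\qquad\text{if }\sigma^2\ge\sqrt\epsilon.
\end{equation}
So \eqref{eq:test} holds once $\sqrt\epsilon\le\min\{\sigma\mu/(432L^2),\sigma^3/72\}$. On the event of Theorem~\ref{thm:main}, the bounds \eqref{eq:old1} and \eqref{eq:old2} are then valid with no correction, although $\Amb$ contains only distributions on the sample. \stp
\end{example}

\begin{example}[Nominal, Regularized, and Bayesian Models]
Let $\A(F)$ minimize $\sum_{\xi\in F}h(\x,\xi)+nf(\x)$ for a fixed $f$. This covers the nominal model, regularized models, and the Dirichlet-process Bayesian model of \cite{WW}. We assume no convexity, only that the \emph{observed} objective $J\defeq\E_{\Pn}h(\cdot,\xi)+f$ satisfies $J(\x)-J(\tilde{\x})\ge\frac\mu2\|\x-\tilde{\x}\|^2$ on $\X$ for some $\tilde{\x}$. Optimality of $\x_I$ gives
\[
\frac{n\mu}2\|\x_I-\tilde{\x}\|^2\le\sum_{i\in I}[h(\x_I,\xi_i)-h(\tilde{\x},\xi_i)]\le\|\x_I-\tilde{\x}\|\sum_{i\in I}L(\xi_i).
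\]
Protect the $\lfloor n\epsilon\rfloor$ points with the largest $L(\xi_i)$, and let $L_\epsilon$ be the largest remaining value. Fact~\ref{fact:R} yields $R_\epsilon(\tilde{\x})\le\epsilon\max\{1,2\hat LL_\epsilon/\mu\}$. \stp
\end{example}

\begin{example}[Selection Among Many Alternatives]
Let distinct decisions be at distance $1$, with $L(\xi)\equiv1$, and let the rule be empirical risk minimization. Suppose that the empirical cost of $\xb$ is at least $\delta>0$ below that of every other decision. Then $\x_I=\xb$ for $|I|<n\delta$, so \eqref{eq:gap} gives $\gap(\xb)\le\max\{\sqrt\epsilon\,\hat\sigma(\xb),36\epsilon/\delta\}$, however many alternatives were compared. \stp
\end{example}

\section{Discussions and Conclusions}\label{sec:conclusion}
The robustness measure $L^*$ bounds generalization errors even when the ambiguity set misses the true distribution. It suffices that the solution be robust at the observed sample, and the radius then exceeds the one for a single decision only by a term of order $\log\log n/n$ and a constant factor. The result has three limits.
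\begin{enumerate}[1)]
\item Unlike \cite[Thm.~6]{WW}, it assumes a bounded cost. Some tail condition is unavoidable, since a ball supported on the sample cannot detect rare large costs.
\item Problem \eqref{eq:R} has exponentially many constraints. Any feasible pair gives a valid bound, as in the examples, but we offer no efficient general method for finding one.
\item The iterated logarithm is shown to be necessary over all rules. We do not know whether it is necessary for empirical risk minimization alone.
\end{enumerate}

\appendices

\section{Technical Preliminaries}\label{app:prelim}
The first fact is the variance expansion of \cite{DN}. It is the Cauchy--Schwarz inequality together with its equality case.

\begin{fact}\label{fact:chi}
Let $g:\Xi\to[0,1]$ have standard deviation $s$ under $\Q$. Then $|\E_{\P}g-\E_{\Q}g|\le\sqrt\epsilon s$ for all $\P\in B_\epsilon(\Q)$. Suppose that $s\ge\sqrt\epsilon$ and let $z\defeq(g-\E_{\Q}g)/s$. Then the densities $1\pm\sqrt\epsilon z$ take values in $[0,2]$, and they define the unique $\Q^\pm\in B_\epsilon(\Q)$ with $\E_{\Q^\pm}g=\E_{\Q}g\pm\sqrt\epsilon s$.
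\end{fact}

\begin{fact}[Multivariate Mecke Equation {\cite[Chap.~4]{LP}}]\label{fact:mecke}
Let $\Pi$ be a Poisson process with $\sigma$-finite intensity $\nu$ and without repeated points. For measurable $\varphi\ge0$,
\[
\E\sum_{\substack{z_1,\ldots,z_n\in\Pi\\ \text{distinct}}}\varphi(z_1,\ldots,z_n,\Pi\setminus\{z_1,\ldots,z_n\})=\int\E\,\varphi(z_1,\ldots,z_n,\Pi)\,\mathrm d\nu^n.
\]
\end{fact}

The last fact is Doob's maximal inequality for the reverse martingale of sample means.

\begin{fact}\label{fact:doob}
If $Y_1,\ldots,Y_n\ge0$ are i.i.d.\ with mean $\theta$, then $\Pr[Y_1+\cdots+Y_j\ge j\text{ for some }j\in[n]]\le\theta$.
\end{fact}

\section{Proof of Proposition~\ref{prop:key}}\label{app:key}
\begin{IEEEproof}
For $S\in\Xi^n$ and $u\in(0,\infty)^n$, define
\[
b_{S,u}(\xi)\defeq\max_{\emptyset\ne I\subseteq[n]}\ \min_{i\in I}\ u_i\frac{w_{S_{-I}}(\xi)}{w_{S_{-I}}(\xi_i)},\qquad
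M(S)\defeq\operatorname{Leb}\{u\in(0,\infty)^n:\E_{\Po}b_{S,u}\le1\}.
\]
The function $b_{S,u}$ depends only on the unordered collection $T$ of the pairs $(\xi_i,u_i)$, so we also write it as $b_T$.

\emph{Step 1: Uniqueness.} Let $\Pi$ be a Poisson process on $\Xi\times(0,\infty)$ with intensity $\Po\otimes\operatorname{Leb}$. Call an $n$-point set $T\subset\Pi$ \emph{isolated} if every $(\xi,v)\in\Pi\setminus T$ has $v>b_T(\xi)$. We claim that at most one set is isolated.

Suppose that $T\ne T'$ both are. Let $F$ be the multiset of first coordinates of $T\cap T'$, and put
\[
\rho\defeq\min_{(\xi,v)\in T\setminus T'}\frac v{w_F(\xi)},\qquad\rho'\defeq\min_{(\xi,v)\in T'\setminus T}\frac v{w_F(\xi)}.
\]
Choosing $I$ to index $T\setminus T'$ shows that $b_T\ge\rho\,w_F$. As $T$ is isolated, all points of $T'\setminus T$ lie strictly above $b_T$, so $\rho'>\rho$. Exchanging $T$ and $T'$ gives $\rho>\rho'$, a contradiction.

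\emph{Step 2: The mean of $M$.} The probability that $\Pi$ has no point on or below the graph of $b_{S,u}$ is $\exp(-\E_{\Po}b_{S,u})$. An isolated set has $n!$ orderings, so Step 1 and Fact~\ref{fact:mecke} give
\[
\E_{S\sim\Po^n}\int_{(0,\infty)^n}\exp(-\E_{\Po}b_{S,u})\,\mathrm du\le n!.
\]
Since $b_{S,u}$ is positively homogeneous of degree one in $u$, the inner integral equals
\[
\int_0^\infty e^{-s}\operatorname{Leb}\{u:\E_{\Po}b_{S,u}\le s\}\,\mathrm ds=M(S)\int_0^\infty e^{-s}s^n\,\mathrm ds=n!\,M(S).
\]
Hence $\E M(S)\le1$. By Markov's inequality, $\{M(S)\le1/\eta\}$ has probability at least $1-\eta$. This is the event in the statement.

\emph{Step 3: A lower bound on $M$.} Fix $S$, $w$, $(a_i)$ and $(c_i)$ satisfying \eqref{eq:cond}. Let $N_1,\ldots,N_n$ be independent unit-rate Poisson counting processes, with first arrival times $V_1,\ldots,V_n$. Then $N(s)\defeq\sum_iN_i(c_is)$ is a Poisson process of rate $\theta$. If a nonempty $I$ has $V_i\le c_i|I|$ for all $i\in I$, then $N(|I|)\ge|I|$. By Fact~\ref{fact:doob}, with probability at least $1-\theta$ there is no such $I$. In that case, by either alternative in \eqref{eq:cond},
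\begin{equation}\label{eq:good}
\text{every nonempty $I$ contains an index $i$ with }d_{I,i}\le a_i+V_i.
\end{equation}
Set $u_i\defeq e^{-V_i}e^{-a_i}w(\xi_i)/\E_{\Po}w$. For $I$ and $i$ as in \eqref{eq:good}, and for every $\xi$,
\[
u_i\frac{w_{S_{-I}}(\xi)}{w_{S_{-I}}(\xi_i)}\le e^{d_{I,i}-a_i-V_i}\frac{w(\xi)}{\E_{\Po}w}\le\frac{w(\xi)}{\E_{\Po}w}.
\]
So \eqref{eq:good} implies $\E_{\Po}b_{S,u}\le1$. The variables $e^{-V_i}$ are independent and uniform on $(0,1)$, so $u$ is uniform on a box with sides $e^{-a_i}w(\xi_i)/\E_{\Po}w$. Therefore
\[
M(S)\ge(1-\theta)\prod_{i=1}^n\frac{e^{-a_i}w(\xi_i)}{\E_{\Po}w}.
\]
Combine this with $M(S)\le1/\eta$ and take logarithms.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{IEEEproof}
Steps 1--4 prove part 1), and Step 5 deduces the other parts. Put $\tau\defeq n\epsilon/4\ge\log8>2$. Since $\gap\le1$ and $R_\epsilon\ge\epsilon$, part 1) is trivial if $\epsilon\ge1/36$. So assume $\epsilon<1/36$, which forces $n>288$.

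\emph{Step 1: The event.} Choose a quantile $q\in(0,\infty)$ with $\Po[L(\xi)>q]\le\epsilon/4\le\Po[L(\xi)\ge q]$. Consider the conditions
\begin{equation}\label{eq:q}
\max_iL(\xi_i)\ge q,\qquad\#\{i:L(\xi_i)>q\}\le n\epsilon.
\end{equation}
The first fails with probability at most $(1-\epsilon/4)^n\le e^{-\tau}$. By the exponential Markov inequality, the second fails with probability at most $e^{(e-1)\tau-4\tau}\le e^{-\tau}$.

With $j$ ranging over the integers, define the deterministic grids
\[
\mathcal D\defeq\{2^j\epsilon/q:0\le j\le2\log_2n\},\qquad\Lambda\defeq\{2^{-j}:6\le j\le\log_2n\}.
\]
They satisfy $|\mathcal D||\Lambda|\le(2\log_2n+1)(\log_2n-5)\le2(\log_2n)^2-1$. For $(D,\lambda)\in\mathcal D\times\Lambda$, let
\[
H_F(\xi)\defeq\min\left\{1,\ h(\A(F),\xi)+D\left(1+\frac{n-|F|}{n\epsilon}\right)L(\xi)\right\},\qquad w_F\defeq1+\lambda(1-H_F).
\]
Affine weights are the usual way to obtain empirical variances in betting arguments \cite{WR}. Apply Proposition~\ref{prop:key} with failure probability $2e^{-\tau}$ to each such family, and to each family built in the same way from $1-h$. All these events and \eqref{eq:q} hold together, except with probability at most
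\[
4e^{-\tau}\big[2(\log_2n)^2-1\big]+2e^{-\tau}\le8(\log_2n)^2e^{-\tau}\le\eta.
\]
We work on their intersection from now on.

\emph{Step 2: Choice of the grid point.} Fix $\x$ and let $(R,K)$ solve \eqref{eq:R}. Write $g\defeq h(\x,\cdot)$, $\sigma\defeq\hat\sigma(\x)$ and $G\defeq\max\{\sqrt\epsilon\sigma,36R\}$. We may assume $G<1$. Replacing $h$ by $1-h$ changes neither $R$ nor $\sigma$, so it suffices to prove $\E_{\Po}g-\E_{\Pn}g\le G$.

Let $\lambda$ be the power of two in $(\epsilon/(2G),\epsilon/G]$. Then $1/n<\lambda\le1/36$, so $\lambda\in\Lambda$ and $\lambda\le1/64$.

By \eqref{eq:q}, $\hat L\ge q/n$. Thus $R/\hat L\le n/q\le n^2\epsilon/(2q)\le\max\mathcal D$. Let $D$ be the smallest element of $\mathcal D$ with $D\ge R/\hat L$, and put $\ell_i\defeq\min\{1,DL(\xi_i)\}$. Then
\begin{equation}\label{eq:ell}
\frac1n\sum_i\ell_i\le2R.
\end{equation}
Indeed, if $D>\epsilon/q$, then $D\hat L<2R$ by minimality. If $D=\epsilon/q$, then \eqref{eq:q} bounds the average by $\epsilon+\epsilon\le2R$.

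\emph{Step 3: Verification of \eqref{eq:cond}.} Take
\[
w\defeq1+\lambda(1-g),\qquad a_i\defeq2\lambda(\ell_i+R)+2\lambda\mathbf 1_{\{i\in K\}},\qquad c_i\defeq\frac{2\lambda(\ell_i+R)}{n\epsilon}.
\]
By \eqref{eq:ell} and $|K|\le nR$, we have $\frac1n\sum_ia_i\le8\lambda R$ and $\theta\le6\lambda R/\epsilon\le6R/G\le1/6$.

Fix a nonempty $I$ and put $\phi\defeq1+|I|/(n\epsilon)$, so that $a_i+c_i|I|\ge2\lambda(\ell_i+R)\phi$. All weights lie in $[1,1+\lambda]$, so $d_{I,i}\le2\lambda$ always. There are three cases.
\begin{enumerate}[a)]
\item If $I$ contains some $i\in K$, then $d_{I,i}\le2\lambda\le a_i$.
\item If $R\phi\ge1$, then $d_{I,i}\le2\lambda R\phi\le a_i+c_i|I|$ for all $i\in I$.
\item Otherwise, \eqref{eq:R} gives $\|\x_I-\x\|\le R\phi/\hat L\le D\phi$. Hence $|h(\x_I,\xi)-g(\xi)|\le D\phi L(\xi)$, and so
\[
0\le H_{S_{-I}}(\xi)-g(\xi)\le\min\{1,2D\phi L(\xi)\}\le2\phi\min\{1,DL(\xi)\},\qquad\forall\xi\in\Xi.
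\]
Thus $w_{S_{-I}}\le w$, and the supremum in $d_{I,i}$ is nonpositive. The logarithm is $1$-Lipschitz on $[1,\infty)$, so $d_{I,i}\le2\lambda\phi\ell_i\le a_i+c_i|I|$ for all $i\in I$.
\end{enumerate}
Since $1-\theta\ge1/2$, Proposition~\ref{prop:key} yields
\begin{equation}\label{eq:logs}
\E_{\Pn}\log w-\log\E_{\Po}w\le8\lambda R+\frac\tau n=8\lambda R+\frac\epsilon4.
\end{equation}

\emph{Step 4: Conclusion of part 1).} Let $\bar w\defeq\E_{\Pn}w\in[1,65/64]$. The second derivative of the logarithm is at least $-1$ on $[1,\infty)$, so $\E_{\Pn}\log w\ge\log\bar w-\lambda^2\sigma^2/2$. Together with \eqref{eq:logs} and $e^{-s}\ge1-s$, this gives
\[
\lambda(\E_{\Po}g-\E_{\Pn}g)=\bar w-\E_{\Po}w\le\bar w\left(8\lambda R+\frac\epsilon4+\frac{\lambda^2\sigma^2}2\right).
\]
Put $y\defeq\lambda G/\epsilon\in(1/2,1]$. Using $R\le G/36$ and $\sigma^2\le G^2/\epsilon$, we obtain
\[
\E_{\Po}g-\E_{\Pn}g\le\frac{65}{64}\left(\frac29+\frac1{4y}+\frac y2\right)G\le\frac{65}{64}\left(\frac29+\frac34\right)G<G.
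\]

\emph{Step 5: Parts 2) and 3).} Suppose that $36R_\epsilon(\x)\le\sqrt\epsilon\hat\sigma(\x)$. Then $\hat\sigma(\x)\ge\sqrt\epsilon$, because $R_\epsilon\ge\epsilon$. Fact~\ref{fact:chi} and $\Amb\supseteq B_\epsilon(\Pn)$ give $W(\x)\ge\sqrt\epsilon\hat\sigma(\x)$. It follows that \eqref{eq:test} implies $r^*=0$. It also follows from \eqref{eq:gap} that, in all cases,
\[
\gap(\xs)\le\max\{W(\xs),36R_\epsilon(\xs)\}=W(\xs)+r^*.
\]
So $\E_{\Po}h(\xs,\xi)$ is within $r^*$ of the interval $[\inf_{\P\in\Amb}\E_{\P}h(\xs,\xi),\ \sup_{\P\in\Amb}\E_{\P}h(\xs,\xi)]$. By \eqref{eq:dro}, each point of this interval is within $L^*$ of $\E_{\Pb}h(\xb,\xi)$. Therefore
\[
|\E_{\Po}h(\xs,\xi)-\E_{\Pb}h(\xb,\xi)|\le L^*+r^*.
\]
We finish as in \cite{WW}. Adding $\E_{\Po}|h(\xb,\xi)-h(\xs,\xi)|\le\|\xb-\xs\|\E_{\Po}L(\xi)$ gives \eqref{eq:new1}. Adding $|\E_{\P^*}h(\xs,\xi)-\E_{\Pb}h(\xb,\xi)|\le L^*$ gives \eqref{eq:new2}.

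For \eqref{eq:new3}, we may assume $\gap(\xb)>36R_\epsilon(\xb)$. Then $\gap(\xb)\le\sqrt\epsilon\hat\sigma(\xb)$ and $\hat\sigma(\xb)\ge\sqrt\epsilon$. Let $z$ and $\Q^\pm\in\Amb$ be given by Fact~\ref{fact:chi} for $h(\xb,\cdot)$ and $\Q=\Pn$. Then
\[
\sqrt\epsilon\hat\sigma(\xb)=\sqrt\epsilon\,\E_{\Pn}[z\,h(\xb,\xi)]=\frac{\E_{\Q^+}h(\xs,\xi)-\E_{\Q^-}h(\xs,\xi)}2+\sqrt\epsilon\,\E_{\Pn}\big[z\,(h(\xb,\xi)-h(\xs,\xi))\big].
\]
The first term is at most $L^*$ by \eqref{eq:dro}. The second is at most $\|\xb-\xs\|\sqrt{\epsilon\E_{\Pn}L^2(\xi)}$ by the Cauchy--Schwarz inequality.
\end{IEEEproof}

\section{Proof of Corollary~\ref{cor:fixed}}\label{app:fixed}
\begin{IEEEproof}
Let $\tau\defeq\log(4/\eta)$ and $\lambda\defeq\min\{1/(4\gamma n),\sqrt{8\tau/n}\}$. Apply Proposition~\ref{prop:key} with failure probability $\eta/2$ to $w_F=e^{-\lambda h(\A(F),\cdot)}$. For $g=h(\x,\cdot)$ and $w=e^{-\lambda g}$, we have $d_{I,i}\le2\lambda\gamma|I|$. So $a_i=0$ and $c_i=2\lambda\gamma$ are admissible, with $\theta\le1/2$. Hoeffding's lemma gives $\log\E_{\Po}w\le-\lambda\E_{\Po}g+\lambda^2/8$. Hence
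\[
\E_{\Po}g-\E_{\Pn}g\le\frac\lambda8+\frac\tau{\lambda n}\le\sqrt{\frac\tau{2n}}+4\gamma\tau.
\]
The same argument for $1-h$ gives the other side.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Selecting a lucky feature among many independent ones is a standard device for lower bounds; cf.\ \cite{Dew} for uniform stability. Here we arrange that the failure probabilities of many scales add up.

\begin{IEEEproof}
\emph{Step 1: Parameters.} For an integer $J\ge1$, put $\Gamma\defeq J/(48\eta)$ and $u\defeq(\log\Gamma)/27$. Since $\eta\le10^{-4}$, we have $\Gamma\ge J$, $u\ge1/6$ and $u\ge\log(J/\eta)/54$. Let $k_j\defeq2^{j-1}k_1$, $j\in[J]$, be integers with
\begin{equation}\label{eq:k}
k_1\ge12u,\qquad k_J^2\le un/20.
\end{equation}
Put $\delta_j\defeq u/k_j\le1/12$ and $T_j\defeq\lceil n/2+\delta_jn\rceil$. As $1\le k_j\le\delta_jn$, we have $T_j-k_j\ge n/2$ and $T_j+k_j\le n/2+3\delta_jn$.

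\emph{Step 2: Binomial estimates.} Let $Z$ be binomial with parameters $(n,1/2)$, and write $\pi(y)\defeq\Pr[Z=y]$ and $\Psi(y)\defeq\Pr[Z\ge y]$. For $1\le y\le T_j+k_j$,
\[
\frac{\pi(y-1)}{\pi(y)}=\frac y{n-y+1}\le\frac{1+6\delta_j}{1-6\delta_j}\le3^{12\delta_j},
\]
where the last step uses the convexity of $s\mapsto\log\frac{1+s}{1-s}$ on $[0,1/2]$. Hence $\pi(T_j-k_j)/\pi(T_j+k_j)\le3^{24u}\le\Gamma$.

Let $0\le s\le k_j$ be an integer. Since $\pi$ is nonincreasing from $n/2$ on, $\Psi(T_j-s)-\Psi(T_j)\le s\,\pi(T_j-k_j)$ and $\Psi(T_j)\ge k_j\pi(T_j+k_j)$. Therefore
\begin{equation}\label{eq:ratio}
\Psi(T_j-s)\le\Psi(T_j)(1+\Gamma s/k_j).
\end{equation}
Put $p\defeq1/(6\Gamma)$. Hoeffding's inequality and \eqref{eq:k} give $0<\Psi(T_j)\le e^{-2n\delta_j^2}\le e^{-40u}\le p$. So $N_j\defeq\lfloor p/\Psi(T_j)\rfloor$ satisfies $p/2\le N_j\Psi(T_j)\le p$.

\emph{Step 3: The problem and the rule.} Let $N\defeq\sum_jN_j$ and let $\Po$ be uniform on $\{0,1\}^N$. Split the coordinates into groups of sizes $N_1,\ldots,N_J$. Let $\X$ consist of the unit vectors $\bm e_l$, with the maximum norm, and let $h(\bm e_l,\xi)$ be the $l$th coordinate of $\xi$. Every decision has true cost $1/2$.

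Let $Z_l(F)$ count the points of $F$ whose $l$th coordinate is zero. If $|F|=n-s$, call group $j$ \emph{active} when $s\le k_j$ and $Z_l(F)\ge T_j-s$ for some $l$ in that group. The rule takes the active group of largest index, or group $1$ if none is active. It returns the first maximizer of $Z_l(F)$ in that group. For $J=1$, this is empirical risk minimization.

\emph{Step 4: The failure events.} For $l$ in group $j$, let $E_l$ be the event that
\begin{enumerate}[a)]
\item $Z_l(S)\ge T_j$, and
\item $Z_{l'}(S)<T_{j'}-k_j$ for every $j'\ge j$ and every $l'\ne l$ in group $j'$.
\end{enumerate}
These events are pairwise disjoint. Conditions a) and b) are independent, and by \eqref{eq:ratio} condition b) fails with probability at most
\[
\sum_{j'\ge j}p\,(1+\Gamma2^{j-j'})\le p\,(J+2\Gamma)\le\frac12.
\]
Thus $\Pr[\bigcup_lE_l]\ge\sum_jN_j\Psi(T_j)/2\ge Jp/4=2\eta$.

On $E_l$, delete any $s\le k_j$ points. Each count falls by between $0$ and $s$. So group $j$ is active, no later group is active, and $l$ is the unique maximizer in group $j$. The rule therefore returns $\bm e_l$. By Fact~\ref{fact:R} and a),
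\begin{equation}\label{eq:bad}
R_\epsilon(\bm e_l)\le\frac{n\epsilon}{k_j},\qquad\frac12-\E_{\Pn}h(\bm e_l,\xi)\ge\frac u{k_j}.
\end{equation}

\emph{Step 5: Part 1).} Take $J=1$ and $k_1=k$. Then $t/54\le u\le t/27$, so \eqref{eq:k} holds. On $E_l$ we have $\xb=\bm e_l$, and \eqref{eq:bad} gives the first two claims. By Fact~\ref{fact:chi}, the pair $(\xb,\sqrt\epsilon/2)$ is feasible in \eqref{eq:dro}, so $L^*\le\sqrt\epsilon/2$. Hence
\[
\E_{\Po}h(\xs,\xi)-\E_{\P^*}h(\xs,\xi)\ge\frac12-\E_{\Pn}h(\xb,\xi)-L^*\ge2L^*+\frac t{54k}-\frac32\sqrt\epsilon.
\]

\emph{Step 6: Part 2).} Take $J=\lceil(\log_2n)/8\rceil$ and $k_1=\lceil12u\rceil\le18u$. For large $n$ we have $u\le\sqrt n$ and $k_J^2\le324n^{1/4}u^2\le324n^{3/4}u\le un/20$, so \eqref{eq:k} holds. An event of probability at least $1-\eta$ must meet some $E_l$. The assumed bound and \eqref{eq:bad} then give, for some $j$,
\[
u/k_j\le C\max\{\sqrt\epsilon,\ n\epsilon/k_j\}.
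\]
Since $k_j^2\le un$, either term of the maximum forces $\epsilon\ge u/(C^2n)$. Finally, $u\ge\log(J/\eta)/54$ and $J\ge(\log_2n)/8$.
\end{IEEEproof}

\section{Proof of the Bound in Example~\ref{ex:convex}}\label{app:convex}
\begin{IEEEproof}
For an empirical distribution $\Q$, let $\Phi_{\Q}(\x)\defeq\max_{\P\in B_\epsilon(\Q)}\E_{\P}h(\x,\xi)$. This function is continuous and strongly convex, so it has a unique minimizer. Write $g\defeq h(\xs,\cdot)$. As $\sigma\le1/2$, we have $\sigma\ge2\sigma^2\ge2\sqrt\epsilon$.

Near $\xs$ we have $\hat\sigma(\x)\ge\sqrt\epsilon$. There, Fact~\ref{fact:chi} and the optimality of $\xb$ show that the least feasible value of the objective in \eqref{eq:dro} is $\Phi_{\Pn}(\x)-\E_{\Pn}h(\xb,\xi)$. So $\xs$ is a local, hence global, minimizer of $\Phi_{\Pn}$. The ball is compact and convex, so by the minimax theorem some $\P^+\in B_\epsilon(\Pn)$ satisfies $\inf_{\x}\E_{\P^+}h(\x,\xi)=\Phi_{\Pn}(\xs)$. Then $\P^+$ maximizes $\E_{\P}g$ over the ball, and $\xs$ minimizes $\E_{\P^+}h(\cdot,\xi)$. By Fact~\ref{fact:chi}, $\P^+$ has density $1+\sqrt\epsilon z\in[0,2]$, where $z\defeq(g-\E_{\Pn}g)/\sigma$. By strong convexity,
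\begin{equation}\label{eq:growth}
\E_{\P^+}[h(\x,\xi)-g(\xi)]\ge\frac\mu2\|\x-\xs\|^2,\qquad\forall\x\in\X.
\end{equation}

Let $\kappa\defeq|I|/n<\sigma^2/2$. Let $\Q$ be the empirical distribution of $S_{-I}$, and let $s$ be the standard deviation of $g$ under $\Q$. Writing $\|\cdot\|_1$ for the total mass of a signed measure, we have $\|\Q-\Pn\|_1\le2\kappa$. Hence $|\E_{\Q}g-\E_{\Pn}g|\le\kappa$. A variance is the mean of $\frac12[g(\xi)-g(\xi')]^2\in[0,1/2]$ under the product measure, so also $|s^2-\sigma^2|\le\kappa$. In particular $s\ge\sqrt\epsilon$.

Let $z'$ and $\Q^+$ be given by Fact~\ref{fact:chi} for $g$ and $\Q$. From $z-z'=(s/\sigma-1)z'+(\E_{\Q}g-\E_{\Pn}g)/\sigma$ we get $\E_{\Q}|z-z'|\le2\kappa/\sigma^2$. Thus
\[
\|\Q^+-\P^+\|_1\le\sqrt\epsilon\,\E_{\Q}|z-z'|+2\|\Q-\Pn\|_1\le6\kappa.
\]
Since $\x_I$ minimizes $\Phi_{\Q}$, inequality \eqref{eq:growth} gives
\[
0\ge\Phi_{\Q}(\x_I)-\Phi_{\Q}(\xs)\ge\E_{\Q^+}[h(\x_I,\xi)-g(\xi)]\ge\frac\mu2\|\x_I-\xs\|^2-6\kappa L\|\x_I-\xs\|.
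\]
So $\|\x_I-\xs\|\le12L\kappa/\mu$. Fact~\ref{fact:R} with $\beta=12L/\mu$, $k=n\sigma^2/2$ and $K=\emptyset$ gives \eqref{eq:convex}.
\end{IEEEproof}

\end{document}
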